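# Search Problems under Asymmetric Differential Privacy: The Cost of Naming a Safe Plan

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric differential privacy (ADP) lets a curator declare a location safe without ever being wrong. A yes/no question needs a budget of about $1/\tau$, where $\tau$ is the number of additional visits that would reverse the answer. This paper asks what it costs to publish the evidence for a yes, such as a route whose stops are all safe.

First, suppose that locations come in large interchangeable groups. The required budget is then, up to constants, the reciprocal of the *spread*, the parameter of the fractional Kahn–Kalai theorem. For plans with $L$ stops, independent noise at each location matches every mechanism at $O(\log L)$ times its budget, and no single mechanism achieves a factor of smaller order.

Second, consider arbitrary plans of bounded size. Every class of problems closed under subfamilies and disjoint unions has an integer $r$ such that $\tau=\epsilon^{-r+o(1)}$ is necessary and sufficient. The upper bound comes from a new mechanism, which can beat independent noise by a polynomial factor.

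## 1 INTRODUCTION

Under pure differential privacy (DP) [5], an output that is possible on one dataset is possible on all datasets, so no data-dependent statement can be published with certainty. Takagi, Cao, and Yoshikawa [19] introduced ADP to remove this obstacle in epidemic monitoring. ADP hides that an infected person visited a place, but may reveal that the person did not. They showed that the best probability of a guaranteed yes to a decision problem is $1-e^{-\epsilon\tau}$, where $\tau$ is the minimum step between the dataset and a no-instance.

A traveler, however, gains little from hearing that a safe route exists. The traveler needs the route. We call any acceptable set of locations a *plan*, and we study the search problem of publishing a plan whose locations are all safe.

Search can be much harder than decision. Suppose that there are 100 disjoint routes with 10 legs each, and that each leg has 20 services, exactly one of which is safe. At $\epsilon=0.1$, the existence of a safe route can be certified with probability above $0.9999$. We show that no mechanism can guarantee to name one with probability even $0.0003$.

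The obvious approach is to certify each location independently and then look for a plan among the certified locations. This seems wasteful, since a curator sees all the data and needs to reveal only one plan. We determine how much a curator can gain. Our contributions are as follows.

- For interchangeable locations, we identify the parameter $\sigma$ that replaces $\tau$. The optimal success probability lies between $1-1/(\epsilon\sigma)$ and $e\epsilon\sigma$ (Theorems 1 and 4).
- In that setting, independent noise is within a factor $O(\log L)$ in budget of the best mechanism for each profile of safety margins. This order is optimal for any mechanism that must serve all profiles (Theorems 2 and 5).
- For arbitrary plans of bounded size, we determine the exponent of the required minimum step (Theorem 8). For cliques on $h$ vertices it is $h-1$, whereas independent noise needs $\binom h2$ (Theorem 9).

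Our mechanisms never publish an unsafe plan. Our impossibility results hold even for mechanisms that may do so.

### 1.1 Related Work

The closest work is [19], which gives the bound for one decision problem and the independent mechanism that we use as a baseline. That mechanism is related to Mangat's randomized response [13] and to the release of true records under one-sided DP [4]. Murakami and Kawamoto [15] study similar mechanisms for local distribution estimation, and Steinke [18] gives an exposition of one-sided definitions. We know of no earlier bounds for search under these definitions.

Ghazi et al. [8] use one-sided privacy as a step toward DP algorithms for combinatorial optimization. There, feasibility is public or, following Gupta et al. [9], the solution is output implicitly. We require an explicit solution whose feasibility is private. Takahashi and Hiraoka [20] determine the optimal probability of certifying one statement under DP with a small false-positive rate. They also bound the cost of certifying many statements when one record can affect all of them. Our lower bounds hold although each record affects only one location.

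Spread measures were introduced by Talagrand [21]. Frankston, Kahn, Narayanan, and Park [7], building on [1], proved that they determine thresholds of random sets up to a logarithm. Lemma 3 is a coupling form of that theorem and is not a contribution of this paper; see Li [12] for a different coupling. What is new is that privacy forces spread, and that spread suffices for privacy.

Our lower bounds use packing [10] in one direction only. The growth of plan trees is a multiway analogue of Bhaskar's thicket shatter function [2], whose exponent is also an integer, and our rank is a variant of decision-tree rank [6].

## 2 BACKGROUND

This section recalls ADP, the independent mechanism, and packing. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $X$, $T$ | The finite set of locations and the integer threshold $T\ge1$. |
| $\kappa_x$ | The margin of location $x$. |
| $\mathcal P$, $L$ | The family of plans and a bound on their size. |
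| $\tau$ | The minimum step. |
| $k$, $\sigma$ | The profile and spread of a grouped problem. |
| $\Gamma(t)$ | The growth function of plan trees. |

Table 1: Notation.

### 2.1 Asymmetric Differential Privacy

A dataset has $n\ge T|X|$ records. Each record is either empty or a visit to one location. This is the designated-time setting of [19, Section 5.3.2], with the policy that visits are sensitive.

**Definition 1 ($\epsilon$-ADP [19]).** *A mechanism $m$ satisfies $\epsilon$-ADP if $\Pr[m(D)\in O]\le e^\epsilon\Pr[m(D')\in O]$ for every set $O$ of outputs, whenever $D'$ is obtained from $D$ by erasing one visit.*

If $x$ has $f_x(D)$ visits, its *margin* is $\kappa_x(D)=\max\{0,T-f_x(D)\}$. We call $x$ *safe* if $\kappa_x>0$. Erasing a visit either changes no margin or raises one margin by one.

### 2.2 Independent Mechanism

The mechanism $\mathrm{Ind}_\epsilon$ adds independent exponential noise of rate $\epsilon$ to each count, and certifies the locations whose noisy count is below $T$. It is Algorithm 4 of [19] on a single batch, with the noisy counts discarded, and it satisfies $\epsilon$-ADP. Each $x$ is certified independently with probability $1-e^{-\epsilon\kappa_x}$.

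### 2.3 Packing

For $\kappa\in\{0,\dots,T\}^X$, let $D[\kappa]$ be the dataset that reserves $T$ records for each $x$ and fills the first $T-\kappa_x$ of them with visits to $x$. All other records are empty.

**Lemma 1.** *Suppose that $\kappa^i\le\kappa^*$ coordinatewise and $\|\kappa^*-\kappa^i\|_1\le d$ for all $i$. If $m$ satisfies $\epsilon$-ADP and the sets $O_i$ are disjoint, then $\sum_i\Pr[m(D[\kappa^i])\in O_i]\le e^{\epsilon d}$.*

*Proof.* At most $d$ erasures turn $D[\kappa^i]$ into $D[\kappa^*]$. Hence the $i$th term is at most $e^{\epsilon d}\Pr[m(D[\kappa^*])\in O_i]$. Sum over $i$. Q.E.D.

## 3 SEARCH PROBLEM

We first define the problem, and then the two parameters that govern it.

### 3.1 Plans

**Definition 2 (Search problem).** *A search problem is a public nonempty family $\mathcal P$ of nonempty subsets of $X$, called plans. Each plan has size at most $L$, and no plan contains another. A plan is safe if all its locations are safe. A mechanism outputs a plan or $\bot$, and it succeeds if it outputs a safe plan. It is one-sided if it never outputs an unsafe plan.*

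We regard $\mathrm{Ind}_\epsilon$ as a one-sided search mechanism that outputs a fully certified plan whenever there is one.

The *minimum step* of the question "is there a safe plan?" is
$$\tau(D)=\min\Big\{\sum_{x\in B}\kappa_x(D): B\subseteq X\text{ meets every plan}\Big\}.$$
An erasure raises $\tau$ by zero or one, so answering yes with probability $1-e^{-\epsilon\tau}$ satisfies $\epsilon$-ADP. This attains the bound of [19, Theorem 9].

### 3.2 Interchangeable Locations

A plan often needs some pharmacy in a district, or some service on a leg, and any one will do.

**Definition 3 (Grouped problem).** *Let $X$ be partitioned into groups $X_v$, $v\in V$, and let $\mathcal F$ be a family of subsets of $V$, called patterns. The plans of the grouped problem are obtained by taking a pattern $A\in\mathcal F$ and one location from each group of $A$. The profile of a dataset is the vector $k$ with $k_v=\sum_{x\in X_v}\kappa_x$.*

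Thus $k_v$ is the minimum step of the question "does group $v$ contain a safe location?". We consider profiles for which a safe plan exists.

Let $\mathrm{OPT}_\epsilon(k)$ be the supremum, over $\epsilon$-ADP mechanisms, of the minimum success probability over datasets with profile $k$. The mechanism may be designed for $k$, but it must be private on all datasets.

**Definition 4 (Spread).** *Given $k$, a random set $A\subseteq V$ is $p$-spread if*
$$\Pr[S\subseteq A]\le\prod_{v\in S}(pk_v)\qquad\text{for all }S\subseteq V.$$
*The spread $\sigma$ is the largest value of $1/p$ for which some random pattern is $p$-spread.*

When all $k_v=1$, the value $1/\sigma$ is within a factor of two of Talagrand's fractional expectation threshold [21, Proposition 6.7].

**Example 1 (Disjoint routes).** For $s$ disjoint patterns of size $L$ with all $k_v=1$, we have $\tau=s$ but $\sigma=s^{1/L}$.

### 3.3 Arbitrary Plans

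**Definition 5 (Plan tree).** *A plan tree is a rooted tree whose non-root nodes are labeled by locations. Siblings have distinct labels, and the labels along each root-to-leaf path are distinct and form a plan. The growth function $\Gamma(t)$ is the maximum number of leaves of a plan tree in which each node has at most $t$ children.*

**Definition 6 (Rank).** *Let $b\ge2$. Every node has $b$-rank at least $0$. A node has $b$-rank at least $i+1$ if some child does, or if at least $b$ children have $b$-rank at least $i$. The $b$-rank of a tree is that of its root.*

We have $\Gamma(t)\le t^L$. The $b$-rank is at most $L$ and is nonincreasing in $b$.

**Lemma 2.**

1. *$\Gamma(at)\le a^L\Gamma(t)$ for positive integers $a,t$.*
2. *If every plan tree has $b$-rank at most $r$, then $\Gamma(t)\le b^Lt^r$.*
3. *If some plan tree has $t$-rank at least $r$, then $\Gamma(t)\ge t^r$.*

*Proof.* (1) Working upward one level at a time, keep at each node the $t$ children with the most remaining leaves. Each level retains at least a $1/a$ fraction of the leaves.

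(2) We show by induction on $h$ that a node of height at most $h$ and rank at most $i$ has at most $b^ht^i$ leaves below it. Fewer than $b$ of its children have rank $i$, and the others have smaller rank. The number of leaves is thus at most $(b-1)b^{h-1}t^i+t\,b^{h-1}t^{i-1}=b^ht^i$.

(3) Recursively keep the one child, or the $t$ children, that certify the rank. When the required rank reaches zero, keep a single path. Q.E.D.

## 4 THEORETICAL BOUNDS ON SEARCH

None of the bounds in this section assumes that the mechanism is one-sided.

### 4.1 Privacy Forces Spread

A *selection* is a set with at most one location from each group. Every plan of a grouped problem is a selection, and we read $\bot$ as the empty selection.

**Theorem 1.** *Suppose that every group has at least $2/\epsilon$ locations. For each profile $k$ there is a distribution $\pi$ on datasets with profile $k$ that has the following property. Let $m$ be any $\epsilon$-ADP mechanism that outputs selections, let $D\sim\pi$, and let $A$ be the set of groups in which $m(D)$ selects a safe location. Then*
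$$\Pr[S\subseteq A]\le\prod_{v\in S}(e\epsilon k_v)\qquad\text{for all }S\subseteq V.\tag{1}$$
*Consequently, $\mathrm{OPT}_\epsilon(k)\le e\epsilon\sigma$.*

*Proof.* Call $v$ *light* if $0<\epsilon k_v<1$. For a light $v$, put $b_v=\lceil1/(\epsilon k_v)\rceil$. Then
$$(b_v-1)k_v<1/\epsilon\qquad\text{and}\qquad b_vk_v<2/\epsilon.$$
We can therefore fix $b_v$ disjoint blocks of $k_v$ locations in $X_v$.

To sample from $\pi$, choose one block uniformly and independently in each light group. Give its locations margin one, and give the rest of that group margin zero. In every other group, use fixed margins with total $k_v$. Take the resulting dataset $D[\kappa]$.

If $S$ contains a group with $k_v=0$, both sides of (1) vanish. A group with $\epsilon k_v\ge1$ contributes a factor above one and can be dropped from $S$. So assume that all groups in $S$ are light, and condition on the choices outside $S$.

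Let $\kappa^j$ be the margin vector when the blocks $j=(j_v)_{v\in S}$ are chosen. Let $\kappa^*$ instead give margin one to all blocks of all groups in $S$. Then $\kappa^j\le\kappa^*$ and $\|\kappa^*-\kappa^j\|_1\le|S|/\epsilon$.

Let $O_j$ be the set of selections that meet block $j_v$ for every $v\in S$. These sets are disjoint. On $D[\kappa^j]$, we have $S\subseteq A$ exactly when the output lies in $O_j$. Lemma 1 gives
$$\Pr[S\subseteq A]\le\frac{e^{|S|}}{\prod_{v\in S}b_v}\le\prod_{v\in S}(e\epsilon k_v).$$

Finally, suppose that a search mechanism succeeds with probability $q>0$ under $\pi$. Conditioned on success, $A$ is a pattern. Since $1/q\le q^{-|S|}$ for nonempty $S$, this pattern is $(e\epsilon/q)$-spread. Hence $\sigma\ge q/(e\epsilon)$. Q.E.D.

In Example 1, summing (1) over the patterns bounds the success probability by $s(e\epsilon)^L$. This gives the numbers quoted in Section 1.

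### 4.2 The Cost of Not Knowing the Profile

**Theorem 2.** *Let $a,L$ be positive integers. Take $L+1$ groups with at least $a$ locations each, and let the patterns be all sets of $L$ groups. There are $L+1$ datasets, each with spread $\sigma=a$, such that every $\epsilon$-ADP mechanism succeeds with probability at most $e^{\epsilon\sigma}/(L+1)$ on one of them.*

*Proof.* Let $\kappa^*$ give margin one to $a$ locations of every group, and zero to all others. Obtain $\kappa^i$ by setting the margins in group $i$ to zero. Only the pattern that omits $i$ then has safe plans, so the spread is $a$. The sets of safe plans for different $i$ are disjoint. Apply Lemma 1 with $d=a$. Q.E.D.

Success probability $1/2$ on all these datasets therefore requires $\epsilon\ge\ln((L+1)/2)/\sigma$.

### 4.3 Bound for Arbitrary Plans

From now on, put $t_0=\lceil1/\epsilon\rceil$.

**Theorem 3.** *For every $\mathcal P$ and $\epsilon$, there is a subfamily $\mathcal P'\subseteq\mathcal P$ with the following property. On the union of $s$ disjoint copies of $\mathcal P'$, every $\epsilon$-ADP mechanism succeeds with probability at most $s(eL)^L/\Gamma(t_0)$ on some dataset with $\tau=s$. Here $\Gamma$ is the growth function of $\mathcal P$.*

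*Proof.* Take a plan tree attaining $\Gamma(t_0)$, and color the locations independently and uniformly with $1,\dots,L$. Call a leaf *good* if, for each $i$, the label at depth $i$ on its path has color $i$. By averaging, some coloring has at least $L^{-L}\Gamma(t_0)$ good leaves. Let $\mathcal P'$ consist of their plans.

Consider a good leaf with plan $W$. For each $i$, collect the labels of color $i$ carried by siblings of the depth-$i$ node on its path. Let $B_W$ be the set of all collected labels. Then $|B_W|\le L(t_0-1)\le L/\epsilon$.

The set $B_W$ is disjoint from $W$, since the only element of $W$ with color $i$ is its label at depth $i$. The path to any other good leaf branches off through a collected label, so its plan meets $B_W$. Thus good leaves have distinct plans, and the pairs $(W,B_W)$ form a set-pair system in the sense of Bollobás [3].

In each copy, independently choose a uniform $W\in\mathcal P'$. Give margin zero to $B_W$ and margin one to all other locations. Each copy then has exactly one safe plan, so $\tau=s$.

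Fix one copy and condition on the others. Apply Lemma 1 with $\kappa^*$ equal to one throughout this copy. The mechanism outputs the safe plan of this copy with probability at most $e^L/|\mathcal P'|$. Sum over the $s$ copies. Q.E.D.

## 5 MECHANISMS

We match the three bounds in turn, using a mechanism tuned to one profile, the independent mechanism, and a boosting mechanism.

### 5.1 Tuned Mechanism

Algorithm 1 gives each plan a weight that can only grow under erasures. The weight of $\bot$ is a smooth upper bound, in the spirit of [16], on how quickly the total weight can grow.

**Algorithm 1** Tuned mechanism

```
Input: D, ε.  Public: profile k, law ν of a p-spread pattern, p < ε
K ← the profile of D
for each pattern A with ν(A) > 0 and each plan W = {x_v : v ∈ A} do
    w(W) ← ν(A) · ∏_{v∈A} κ_{x_v}(D) / k_v
w(⊥) ← p/(ε−p) · exp( p · Σ_v max{0, K_v − k_v} )
return an output drawn with probability proportional to w
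```

**Theorem 4.** *Algorithm 1 is one-sided, satisfies $\epsilon$-ADP, and succeeds with probability $1-p/\epsilon$ on every dataset with profile $k$. Hence, if every group has at least $2/\epsilon$ locations,*
$$1-\frac1{\epsilon\sigma}\le\mathrm{OPT}_\epsilon(k)\le e\epsilon\sigma.$$

*Proof.* Unsafe plans have weight zero. The total weight of the plans is $G=\mathbb E_{A\sim\nu}\prod_{v\in A}K_v/k_v$. Write $F=w(\bot)$. When $K=k$, we have $G=1$ and $F=p/(\epsilon-p)$, which gives the success probability.

An erasure decreases no weight. For privacy it therefore suffices to show that $G+F$ grows by a factor of at most $e^\epsilon$.

Suppose that $K_u$ rises by one, and put $d_v=\max\{0,K_v-k_v\}$ before the change. If $k_u=0$, then $G$ does not change. Otherwise, with $S$ ranging over sets of groups that have $k_v>0$, the increase of $G$ is at most
$$\frac1{k_u}\mathbb E\Big[\mathbf 1_{u\in A}\prod_{v\in A\setminus\{u\}}\Big(1+\frac{d_v}{k_v}\Big)\Big]=\frac1{k_u}\sum_{S\not\ni u}\Pr[S\cup\{u\}\subseteq A]\prod_{v\in S}\frac{d_v}{k_v}.$$
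Since $A$ is $p$-spread, this is at most
$$p\prod_v(1+pd_v)\le p\,e^{p\sum_vd_v}=(\epsilon-p)F.$$
The new weight of $\bot$ is at most $e^pF$. As $e^\epsilon-e^p\ge\epsilon-p$, the new total is at most $G+(\epsilon-p+e^p)F\le e^\epsilon(G+F)$.

For the last claim, take $p=1/\sigma$ and use Theorem 1. The lower bound is trivial when $\epsilon\sigma\le1$. Q.E.D.

### 5.2 Independent Mechanism

Algorithm 1 is a benchmark, since a real curator cannot tune to the private profile for free. We now show that $\mathrm{Ind}$, which needs no tuning, competes with it.

We need a form of the spread lemma [1, 7, 17]. The proof follows the posterior resampling argument of Mossel, Niles-Weed, Sun, and Zadik [14], with Jensen's inequality in place of their truncation.

**Lemma 3.** *Let $A$ be $p$-spread, let $0<\eta<1$, and let $\gamma\ge8p\ln(2/\eta)$. Let $R$ contain each $v$ independently with probability $1-e^{-\gamma k_v}$. Then $A$ and $R$ can be coupled so that $\mathbb E|A\setminus R|\le\eta\,\mathbb E|A|$.*

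*Proof.* Replace each $v$ by $k_v$ tokens, and each element of $A$ by one of its tokens, chosen uniformly and independently. Sample each token with probability $1-e^{-\gamma}$, and let $R$ be the set of groups with a sampled token. This reduces the claim to the case where all $k_v=1$.

Put $j=\lceil\log_2(1/\eta)\rceil$, so that $e^{-\gamma}\le2^{-8pj}$. If $p\ge1/8$, the independent coupling works. Otherwise put $\rho=4p$, and let $\mu$ be the law of a set that contains each element independently with probability $\rho$. Since $2^{-8p}\le1-\rho$, we may take $R$ to contain $j$ independent samples from $\mu$. It suffices to couple these samples with $A$ so that the expected uncovered size is at most $2^{-j}\mathbb E|A|$.

Let $\nu$ be the law of $A$. Draw $Q\sim\mu$ independently of $A$, and put $Y=A\cup Q$. The density of the law of $Y$ with respect to $\mu$ is
$$Z(Y)=\sum_{B\subseteq Y}\nu(B)\rho^{-|B|}.$$
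Draw $A'$ afresh from the conditional law of $A$ given $Y$, which gives $B\subseteq Y$ probability $\nu(B)\rho^{-|B|}/Z(Y)$. Then $A'\sim\nu$ and $A'\setminus Q\subseteq A\cap A'$. Because $\Pr[B\subseteq Y\mid A]=\rho^{|B\setminus A|}$,
$$\mathbb E\big[4^{|A\cap A'|}Z(Y)\mid A\big]=\sum_B\nu(B)p^{-|A\cap B|}\le\sum_{S\subseteq A}p^{-|S|}\nu\{B:B\supseteq S\}\le2^{|A|}.$$
Jensen's inequality gives
$$\ln4\cdot\mathbb E|A\cap A'|+\mathbb E\ln Z(Y)\le\ln2\cdot\mathbb E|A|.$$
The term $\mathbb E\ln Z(Y)$ is a relative entropy and hence nonnegative. Thus $\mathbb E|A'\setminus Q|\le\frac12\mathbb E|A|$.

Conditioned on $Q$, the set $A'\setminus Q$ is still $p$-spread, because it lies in $A$, which is independent of $Q$. By induction, couple it with $j-1$ further samples conditionally on $Q$. Their conditional law does not depend on $Q$, so all $j$ samples are independent. This is the required coupling, with $A'$ in the role of $A$. Q.E.D.

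**Theorem 5.** *Let $0<\beta<1$, and run $\mathrm{Ind}_\gamma$ on any dataset with profile $k$.*

1. *If $\gamma\ge8\ln(2L/\beta)/\sigma$, it succeeds with probability at least $1-\beta$.*
2. *If every group has at least $2/\epsilon$ locations and $\gamma\ge22\,\epsilon\ln(2L/\beta)$, it succeeds with probability at least $\mathrm{OPT}_\epsilon(k)-\beta$.*

*Proof.* The set of groups containing a certified location has the law of $R$ in Lemma 3. The mechanism succeeds when $R$ contains a pattern. If $|A|\le L$ and $\eta=\beta/L$, the coupling gives $\Pr[A\not\subseteq R]\le\beta$.

For (1), let $A$ be a $(1/\sigma)$-spread pattern. For (2), take any $\epsilon$-ADP search mechanism and let $A$ be as in Theorem 1. This set is $e\epsilon$-spread, and it is a pattern whenever that mechanism succeeds. Finally, $8e<22$. Q.E.D.

*Remark.* The order $\log L$ is optimal for every mechanism. On each dataset of Theorem 2, a tuned mechanism succeeds with probability $3/4$ at $\epsilon=4/\sigma$. A single mechanism that comes within $1/4$ of this on all of them needs budget at least $(\epsilon/4)\ln((L+1)/2)$.

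The logarithm pays only for the last few stops. By Theorem 1 and Lemma 3, budget $22\,\epsilon\ln(2/\eta)$ already gives $\mathbb E|A\setminus R|\le\eta\,\mathbb E|A|$, whatever the value of $L$.

### 5.3 Boosting Mechanism

Without groups, some locations of a plan may determine the others, and certifying each one separately wastes budget. Our mechanism starts from the output probabilities of independent sampling at a very small rate. It then raises them geometrically, as in distributed packing algorithms [11]. The capacities that stop this growth are chosen so that a newly safe location adds little weight at any constraint.

Let $0<\epsilon\le1$. For a positive integer $J$, put
$$\alpha=2^J,\qquad a=4^{J+1}L,\qquad t=at_0,\qquad\lambda=\frac1{L^2t^L}.$$
Choose the least $J$ such that
$$\alpha^J>e\,(2/\lambda)^L.\tag{2}$$
The logarithm of the left side is $J^2\ln2$, and that of the right side is $O(L^2(J+\ln L+\ln t_0))$. Hence $J=O(L^2+L\sqrt{\ln t_0})$.

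We define public *capacities* $c(S)$ for $S\subseteq X$ by downward recursion.

- If $S$ is a plan, put $c(S)=1$ and $\mathrm{Top}(S)=\emptyset$.
- Otherwise, let $\mathrm{Top}(S)$ consist of $t$ locations $y\notin S$ with the largest values of $c(S\cup\{y\})$, or of all $y\notin S$ if there are fewer than $t$. Put $c(S)=\sum_{y\in\mathrm{Top}(S)}c(S\cup\{y\})$.

This recursion computes the best plan tree, so $c(\emptyset)=\Gamma(t)$. We have $c(S)\ge1$ if $S$ lies in a plan, and $c(S)=0$ otherwise. Moreover,
$$c(S\cup\{y\})\le c(S)/t\qquad\text{for }y\notin S\cup\mathrm{Top}(S).\tag{3}$$

We say that $S$ *governs* a plan $W$ if $S\subseteq W$ and $W\cap\mathrm{Top}(S)=\emptyset$. Every plan governs itself. A *candidate* is a plan governed by $\emptyset$, and we fix a public order on candidates. For weights $w_j$ on the safe candidates, define
$$\ell_j(S)=\sum_{W:\ S\text{ governs }W}w_j(W),\qquad M_j(S)=\max\{\ell_j(S),\,c(S)/\alpha\}.$$

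**Algorithm 2** Boosting mechanism

```
Input: D, ε
H ← the set of safe locations
for each safe candidate W do
    w_0(W) ← the probability that W is the first candidate inside a random
             subset of H keeping each location independently
             with probability 1 − exp(−λ)
for j = 0, …, J−1 do
    for each safe candidate W do
        w_{j+1}(W) ← w_j(W) · min{ c(S)/M_j(S) : S governs W }
give ⊥ the weight c(∅)/α and each safe candidate W the weight w_J(W)
return an output drawn with probability proportional to its weight
```

Only the last line uses randomness.

**Lemma 4.** *For all $j$ and $S$, we have $\ell_j(S)\le c(S)$, and every update factor lies in $[1,\alpha]$. For nonempty $S$, the candidates containing $S$ have total $w_j$-weight at most $Lc(S)$.*

*Proof.* The initial weights sum to at most one, so $\ell_0\le c$. For $S$ contained in a plan, the update gives $\ell_{j+1}(S)\le\ell_j(S)c(S)/M_j(S)\le c(S)$. For other $S$ both sides are zero. Hence $c(S)/\alpha\le M_j(S)\le c(S)$, which bounds the factors.

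A candidate containing $S$ is either governed by $S$ or contains $S\cup\{y\}$ for some $y\in\mathrm{Top}(S)$. Downward induction on $|S|\le L$ therefore bounds the total weight of these candidates by $(L-|S|+1)c(S)$. Q.E.D.

**Theorem 6.** *Algorithm 2 is one-sided and satisfies $\epsilon$-ADP.*

*Proof.* Only safe plans receive weight. The algorithm depends only on $H$, so it suffices to compare $H$ with $H'=H\cup\{y\}$ for $y\notin H$. Primes refer to $H'$.

Put $\theta=L\alpha/t$ and $\delta_j=(2^{j+1}-1)\theta$. Then $\lambda\le\theta\le2^{-J-2}\epsilon$ and $\delta_{j+1}=2\delta_j+\theta$. We claim that every candidate $W\subseteq H$ satisfies
$$e^{-\delta_j}w_j(W)\le w'_j(W)\le e^{\delta_j}w_j(W).\tag{4}$$

For $j=0$, adding $y$ to the random subset cannot help $W$ to be first, and $y$ is absent with probability $e^{-\lambda}$. Thus $e^{-\lambda}w_0(W)\le w_0'(W)\le w_0(W)$.

Assume (4) for $j$, and let $S\subseteq H$ lie in a plan. The newly safe candidates governed by $S$ all contain $S\cup\{y\}$, and there are none if $y\in\mathrm{Top}(S)$. By Lemma 4 and (3), their total weight is at most $Lc(S)/t=\theta c(S)/\alpha$. Therefore
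$$e^{-\delta_j}\ell_j(S)\le\ell'_j(S)\le e^{\delta_j}\ell_j(S)+\theta c(S)/\alpha.\tag{5}$$
It follows that $e^{-\delta_j}M_j(S)\le M'_j(S)\le e^{\delta_j+\theta}M_j(S)$. The sets governing $W$ do not depend on the data, so the update factor of $W$ changes by a factor of at most $e^{\delta_j+\theta}$ in either direction. This proves (4) for $j+1$.

The total weight in the last line is $\ell_J(\emptyset)+c(\emptyset)/\alpha$. By (5), it grows by a factor of at most $e^{\delta_J+\theta}$. By (4), no weight shrinks by a factor of more than $e^{\delta_J}$. The privacy loss is thus at most $2\delta_J+\theta<2^{J+2}\theta\le\epsilon$. Q.E.D.

**Theorem 7.** *Algorithm 2 succeeds with probability at least $1/2$ whenever $\tau>2TL^2a^L\,\Gamma(t_0)$. For fixed $T$ and $L$, this threshold is $\Gamma(t_0)\exp\big(O(\sqrt{\ln(2/\epsilon)})\big)$.*

*Proof.* Margins are at most $T$, so every set that meets all safe plans has at least $\tau/T$ locations. In particular, the number $u$ of locations that occur in plans exceeds $\Gamma(t_0)$. Since $\Gamma(t_0)\ge\min\{t_0,u\}$, we get $\Gamma(t_0)\ge t_0$. Lemma 2(1) now gives
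$$\tau/T>t+L^2\Gamma(t).\tag{6}$$

For $i=1,\dots,L\Gamma(t)$, let $W_i$ be the first safe candidate disjoint from $U_i=W_1\cup\dots\cup W_{i-1}$. It exists by (6), because $\mathrm{Top}(\emptyset)\cup U_i$ is too small to meet all safe plans.

Every safe candidate that precedes $W_i$ meets $U_i$. So $W_i$ is first whenever the random subset contains $W_i$ and avoids $U_i$. Using $\Gamma(t)\le t^L$ and (2),
$$w_0(W_i)\ge(1-e^{-\lambda})^Le^{-\lambda L^2\Gamma(t)}\ge(\lambda/2)^L/e>\alpha^{-J}.$$
On the other hand, $w_J(W_i)\le c(W_i)=1$. Some update factor of $W_i$ was therefore below $\alpha$. Weights never decrease, so some $S_i$ governing $W_i$ has $\ell_J(S_i)>c(S_i)/\alpha$.

If some $S_i$ is empty, then $\ell_J(\emptyset)>\Gamma(t)/\alpha$. Otherwise, for each $i$, the candidates meeting $W_i$ have total weight at least $1/\alpha$. Each candidate meets at most $L$ of the $L\Gamma(t)$ disjoint sets $W_i$, so again $\ell_J(\emptyset)\ge\Gamma(t)/\alpha$. In both cases, the safe plans together weigh at least as much as $\bot$.

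The last claim follows from the bound on $J$. Q.E.D.

## 6 THE EXPONENT OF SEARCH

We now combine Sections 4.3 and 5.3. Fix $T$ and $L$. For a class $\mathcal C$ of search problems, let $\tau_{\mathcal C}(\epsilon)$ be the least $s$ such that every problem in $\mathcal C$ has an $\epsilon$-ADP mechanism that succeeds with probability at least $1/2$ whenever $\tau\ge s$. The corresponding value for decision is $\lceil(\ln2)/\epsilon\rceil$.

### 6.1 Classification

**Theorem 8.** *Let $\mathcal C$ be a nonempty class of search problems with plans of size at most $L$, closed under nonempty subfamilies and disjoint unions of copies. Let $r_b$ be the largest $b$-rank of a plan tree in $\mathcal C$, and let $r=\lim_{b\to\infty}r_b$. Then $r\in\{1,\dots,L\}$, and for $0<\epsilon\le1$,*
$$\frac{\epsilon^{-r}}{2(eL)^L}\le\tau_{\mathcal C}(\epsilon)\le\epsilon^{-r}\exp\big(O(\sqrt{\ln(2/\epsilon)})\big).$$
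*The implied constant depends only on $\mathcal C$, $L$, and $T$. The upper bound is attained by one-sided mechanisms.*

*Proof.* The integers $r_b$ are nonincreasing and at most $L$. They are at least one, because $\mathcal C$ contains a family of $b$ disjoint plans. Hence $r_b\ge r$ for all $b$, with equality for some $b=b_0$. By Lemma 2,
$$t_0^r\le\max_{\mathcal P\in\mathcal C}\Gamma(t_0)\le b_0^L\,t_0^r,$$
where the first inequality is trivial if $t_0=1$. Theorem 3, applied to a maximizing family, gives the lower bound. Theorems 6 and 7 give the upper bound. Q.E.D.

### 6.2 Comparison with Independent Noise

The next result shows that, without interchangeable locations, a curator can gain much more than a logarithm.

**Theorem 9.** *Fix $h\ge3$. Let $\mathcal C$ consist of the problems whose locations are the edges of a public graph and whose plans are the edge sets of its $h$-vertex cliques. Then $\tau_{\mathcal C}(\epsilon)=\epsilon^{-(h-1)+o(1)}$ as $\epsilon\to0$. The same guarantee for $\mathrm{Ind}_\epsilon$ requires $\tau\ge\frac12\epsilon^{-\binom h2}$.*

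*Proof.* Put $L=\binom h2$ and $b=L+1$. We claim that a node of a plan tree whose path labels span $u\ge2$ vertices has $b$-rank at most $h-u$. By induction, its children have rank at most $h-u$, and those that add a vertex have rank at most $h-u-1$. Fewer than $b$ children add no vertex, which proves the claim. The root therefore has rank at most $h-1$. Lemma 2(2) and Theorems 6 and 7 give the upper bound.

For the lower bound, take a complete $t_0$-ary tree with $h$ levels, and join every vertex to all its ancestors. The $h$-vertex cliques of this graph correspond to the $t_0^{h-1}$ root-to-leaf paths. For a clique $W$, let $B_W$ consist of the $(h-1)(t_0-1)$ tree edges from its path to children off the path. This set avoids $W$ and meets every other plan.

The last two paragraphs of the proof of Theorem 3 now apply to $s$ copies of this graph. They bound the success probability by $s(e\epsilon)^{h-1}$ on some dataset with $\tau=s$. Each of these datasets has exactly $s$ safe plans, and all its positive margins equal one. So $\mathrm{Ind}_\epsilon$ succeeds with probability at most $s\epsilon^L$. Q.E.D.

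## 7 CONCLUSION

Under ADP, naming a safe plan is governed by different parameters from announcing that one exists. With large interchangeable groups, the parameter is the spread, and independent noise achieves the best possible order of competitive ratio. For general plans of bounded size, the parameter is the growth of plan trees, and a central mechanism can do polynomially better.

Two questions remain open. We do not know whether the subpolynomial factor in Theorem 8 is necessary. We also make no claim about the running time of Algorithms 1 and 2, and an efficient version of Algorithm 2 would be of practical interest.
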